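# Denoising Implicit Variational Inference with a Near-Optimal Score-Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the evidence lower bound (ELBO) of a semi-implicit distribution involves an intractable marginal score. Denoising Implicit Variational Inference (DIVI) of Wang et al. (2026) substitutes a learned score. If the score learner has $L^2$ error $\mathcal E$, their theorem bounds the average squared gradient by an $O(T^{-1/2})$ term plus a floor of order $\mathcal E^2$. We lower this floor and determine its optimal exponent. Our method applies the same learner to slightly tilted and noised copies of the variational distribution, and takes a high-order difference of the denoising losses. For conditional variances bounded below, the floor becomes $\tilde O(\mathcal E^3)$ under DIVI's fourth-moment assumption on the generator Jacobian. It becomes $\tilde O(\mathcal E^{4-4/r})$ under $r$ moments, and $\tilde O(\mathcal E^4)$ for bounded Jacobians. We prove that no black-box algorithm with a subexponential query budget improves these exponents. We also prove that any such algorithm that fits only the scores of the variational family, as DIVI does, has floor $\Omega(\mathcal E^2)$.

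## 1 Introduction

Variational inference approximates a posterior by maximizing the ELBO over a family of distributions. Semi-implicit families (Yin and Zhou, 2018) are continuous mixtures whose component parameters are produced by a neural network. They are flexible and cheap to sample, but their entropy gradient depends on a marginal score with no closed form.

Earlier methods estimate this score by sampling the mixing variable given the latent variable, using Markov chains (Titsias and Ruiz, 2019) or importance sampling (Pielok et al., 2025). DIVI (Wang et al., 2026) learns it by denoising score matching and inserts the result into the pathwise gradient. The main theorem of that paper leaves a residual proportional to the mean squared score error. A network of limited capacity or training budget therefore imposes a floor that further iterations do not remove.

In this paper we ask how low the floor can be for a learner of given accuracy. A fitted score is wrong to first order in $\mathcal E$, but its denoising loss is wrong only to second order. These losses determine the entropy, so the task is to differentiate the entropy without losing the extra order. Smoothness of the ELBO is not enough for this, since it turns value errors $\mathcal E^2$ into gradient errors $\mathcal E$. We construct curves of semi-implicit distributions along which the entropy is exponentially close to a low-degree polynomial. The construction uses only first derivatives of the generator.

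Our contributions are the following.

- **A gradient estimator with second-order bias.** Probed DIVI (P-DIVI) uses only denoising score matching on Gaussian semi-implicit distributions in the original dimension.
- **A stronger convergence theorem.** The floor drops from $\mathcal E^2$ to $\tilde O(\mathcal E^{4-4/r})$ when the Jacobian has $r\ge4$ moments. With the probes switched off, the theorem gives the guarantee of Wang et al. under their assumptions, and removes a factor $\log d$ from their residual.
- **Matching lower bounds.** The exponent $4-4/r$ is optimal for every $r\in[4,\infty]$. Without fits to auxiliary distributions, the exponent $2$ cannot be improved.

## 2 Background

### 2.1 Semi-implicit Variational Family

Let $q_\phi$, $\phi\in\mathbb R^{d_\phi}$, be the law of
$$z=h_\phi(u,\epsilon)=\mu_\phi(\epsilon)+\sigma_\phi(\epsilon)\odot u,\qquad \epsilon\sim q(\epsilon),\quad u\sim\mathcal N(0,I_d).$$
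Write $s_\phi=\nabla_z\log q_\phi$. The ELBO is $\mathcal L(\phi)=\mathbb E\log p(\mathcal D,z)+H(q_\phi)$, where $H$ is differential entropy. Like Wang et al., we assume throughout the regularity that gives the pathwise formula
$$\nabla\mathcal L(\phi)=\mathbb E\big[\nabla_\phi h_\phi^\top\big(\nabla_z\log p(\mathcal D,z)-s_\phi(z)\big)\big].\tag{1}$$
Matrix norms are operator norms, and arithmetic on vectors is coordinatewise.

### 2.2 Denoising Implicit Variational Inference

At iteration $n$, DIVI fits a network $s_{\psi_n}$ to $q_{\phi_n}$, with error $\mathcal E_n^2=\mathbb E_{q_{\phi_n}}\|s_{\psi_n}-s_{\phi_n}\|^2$. It then takes a step of size $\eta$ along an $N$-sample estimate of (1), with $s_{\psi_n}$ in place of $s_{\phi_n}$. Under Assumptions 1–3 below and $\eta\le1/(4L)$, Theorem 4.4 of Wang et al. states that
$$\frac1T\sum_{n<T}\mathbb E\|\nabla\mathcal L(\phi_n)\|^2\le\frac{4\Delta_0}{\eta T}+\frac{2\eta L\Sigma^2}{N}+\frac{3\sqrt{C_h}}T\sum_{n<T}\mathbb E\mathcal E_n^2.\tag{2}$$
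Here $\Delta_0=\sup\mathcal L-\mathcal L(\phi_0)$ and $\Sigma^2=4\sqrt{MC_h}$. The constant $C_h$ comes from their Lemma 4.1, which under Assumption 3 gives
$$\mathbb E\|\nabla_\phi h_\phi\|^4\le C_h:=8\big(4\log^2(2d)+8\log(2d)+9\big)C.\tag{3}$$

## 3 Methodology

We choose the unit of $z$ so that $\sigma_\phi\ge2$. Call a law $\nu$ *admissible* if it is the law of $z=\mu'(\epsilon)+\sigma'(\epsilon)\odot u$ with $\sigma'\ge1$. Its conditional score is $c=-u/\sigma'$ and its marginal score is $s_\nu(z)=\mathbb E[c\mid z]$. Its Fisher information is $I(\nu)=\mathbb E\|s_\nu\|^2\le d$.

**$\psi$-step (fitting a score).** A *learner* receives an admissible law and returns a function $\hat s$. DIVI's inner loop, which regresses $c$ on $z$, is an example. The following form of Vincent's (2011) identity shows that the loss of any fit estimates the Fisher information to second order.

**Proposition 3.1.** *For admissible $\nu$ and $\hat s\in L^2(\nu)$,*
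$$\mathbb E\big[\|\hat s(z)\|^2-2\hat s(z)^\top c\big]=\mathbb E\|\hat s(z)-s_\nu(z)\|^2-I(\nu).$$

**Probe step (differencing denoising losses).** Fix a threshold $R>0$ and an integer $k\ge1$, and set
$$G_\phi(\epsilon)^2=\|\nabla_\phi\mu_\phi(\epsilon)\|^2+\|\nabla_\phi\sigma_\phi(\epsilon)\|^2,\qquad \Lambda=4R\sqrt{d+k},\qquad \kappa=144k^3\sqrt{d+k}.$$
For a direction $w\in\mathbb R^{d_\phi}$, define the following functions of $\epsilon$:
$$W^2=\|\nabla_\phi\mu_\phi w\|^2+\|\nabla_\phi\sigma_\phi w\|^2,\qquad \chi=\mathbf 1\{G_\phi\le R,\ W\le\Lambda\},$$
$$a=\frac{\chi\,\nabla_\phi\mu_\phi w}{\Lambda\sigma_\phi},\qquad b=\frac{\chi\,\nabla_\phi\sigma_\phi w}{\Lambda\sigma_\phi}.$$
Then $\|a\|^2+\|b\|^2\le1/4$. For $|t|\le1/(36k)$ and $\tau\ge0$, let $\nu_{w,t,\tau}$ be the admissible law with
$$\mu'=e^{-\tau}\Big(\mu_\phi+\frac{t\,\sigma_\phi\odot a}{1-2tb}\Big),\qquad \sigma'^2=\frac{e^{-2\tau}\sigma_\phi^2}{1-2tb}+1-e^{-2\tau}.\tag{4}$$
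The parameter $t$ exponentially tilts each Gaussian component in the direction in which $w$ would move it. The parameter $\tau$ is the time of an Ornstein–Uhlenbeck noising process. Sampling from (4) costs one Jacobian–vector product.

For $j=1,\dots,2k$, put
$$\theta_j=\frac{(2j-1)\pi}{2k},\qquad t_j=\frac{\sin\theta_j}{36k},\qquad \pi_j=\frac1{4k^2\sin^2(\theta_j/2)}.$$
The weights $\pi_j$ sum to one (Appendix A.3). A *probe* consists of three steps.

1. Independently draw $w\sim\mathcal N(0,I_{d_\phi})$, $j\sim(\pi_j)$ and $\tau\sim\mathrm{Unif}[0,k]$.
2. Fit $\hat s$ to $\nu_{w,t_j,\tau}$.
3. Draw a fresh pair $(z,c)$ from that law and return
$$\zeta=(-1)^{j+1}\kappa R\,\big(\|\hat s(z)\|^2-2\hat s(z)^\top c\big)\,w.\tag{5}$$

**$\phi$-step (ELBO ascent).** The probes estimate the part of the entropy gradient that comes from $\{G_\phi\le R\}$. The plug-in score handles the rest. With $N$ fresh samples and $m$ probes, we use
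$$\hat g_n=\frac1N\sum_{i=1}^N\nabla_\phi h_{\phi_n}(u_i,\epsilon_i)^\top\Big(\nabla_z\log p(\mathcal D,z_i)-\mathbf 1\{G_{\phi_n}(\epsilon_i)>R\}\,s_{\psi_n}(z_i)\Big)+\frac1m\sum_{l=1}^m\zeta_l.\tag{6}$$
For $R=0$ we omit the probes, and (6) is exactly the DIVI estimator.

> **Algorithm 1 (P-DIVI).** For $n=0,\dots,T-1$:
> 1. Fit $s_{\psi_n}$ to $q_{\phi_n}$.
> 2. Run $m$ independent probes at $\phi_n$. Each may be warm-started from any network trained before this step.
> 3. Set $\phi_{n+1}=\phi_n+\eta\hat g_n$.

**Table 1.** Floors for a learner of accuracy $\mathcal E$. Only the dependence on $\mathcal E$ is shown.

| Method | Jacobian moments | Upper bound | Lower bound (Theorem 4.6) |
|---|---|---|---|
| DIVI | $4$ or more | $O(\mathcal E^2)$ | $\Omega(\mathcal E^2)$ if only the $q_\phi$ are fitted |
| P-DIVI | $4$ | $\tilde O(\mathcal E^3)$ | $\tilde\Omega(\mathcal E^3)$ |
| P-DIVI | $r$ | $\tilde O(\mathcal E^{4-4/r})$ | $\tilde\Omega(\mathcal E^{4-4/r})$ |
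| P-DIVI | bounded | $\tilde O(\mathcal E^4)$ | $\tilde\Omega(\mathcal E^4)$ |

## 4 Theoretical Analysis

The following assumptions hold uniformly on a convex set containing the iterates.

**Assumption 1.** $\mathcal L$ is bounded above and has an $L$-Lipschitz gradient.

**Assumption 2.** $\mathbb E_{q_\phi}\|\nabla_z\log p(\mathcal D,z)\|^4\le M$. Every fitted score satisfies $\mathbb E\|\hat s\|^4\le M$ under the law to which it was fitted.

**Assumption 3.** $\mathbb E\|\nabla_\phi\mu_\phi(\epsilon)\|^4\le C$ and $\mathbb E\|\nabla_\phi\sigma_\phi(\epsilon)\|^4\le C$.

**Assumption 4** (needed only if $R>0$). $\sigma_\phi\ge2$ coordinatewise, and $\mathbb E_{q_\phi}\|z\|^2\le\rho^2$.

The first three are the assumptions of Wang et al., with the second extended to the probe fits. A variance lower bound and a moment bound are also assumed in the analysis of kernel semi-implicit inference (Yu et al., 2026, Assumptions 4.3 and 4.4). The value $2$ only fixes the unit. If $\sigma_\phi\ge\sigma_0$, rescaling $z$ multiplies Jacobians by $2/\sigma_0$ and score errors by $\sigma_0/2$, and leaves the ELBO unchanged. The radius $\rho$ will enter the floor only through $\log\rho$.

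The central lemma says that the quantity differenced by the probes is nearly a polynomial, whose slope is the directional entropy gradient restricted to $\{\chi=1\}$.

**Lemma 4.1.** *Fix $\phi$ and $w$, and let $F_w(t)=-\int_0^kI(\nu_{w,t,\tau})\,d\tau$. Under Assumption 4 there is a polynomial $P_w$ of degree at most $k$ such that*
$$\Lambda P_w'(0)=-\mathbb E\big[\chi\,s_\phi(z)^\top\nabla_\phi h_\phi\,w\big],\qquad \sup_{|t|\le1/(36k)}|F_w(t)-P_w(t)|\le4\rho^23^{-k}.$$

Let $\mathcal G_n$ be the history up to and including the fit of $s_{\psi_n}$. Let $\tilde{\mathcal E}$ be the $L^2$ score error of a probe fit at iteration $n$. Define
$$\bar{\mathcal E}_n^4=\mathbb E[\tilde{\mathcal E}^4\mid\mathcal G_n],\qquad \Gamma(R)^2=\sup_\phi\mathbb E\big[G_\phi^2\mathbf 1\{G_\phi>R\}\big],$$
$$\Sigma_{\rm p}^2=\kappa^2R^2d_\phi\big(2M+8(d+1)\sqrt M\big).$$
Write $\hat g_n=\nabla\mathcal L(\phi_n)+\beta_n+\xi_n$, where $\beta_n$ is $\mathcal G_n$-measurable and $\mathbb E[\xi_n\mid\mathcal G_n]=0$.

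**Proposition 4.2.** *Under Assumptions 2–4,*
$$\|\beta_n\|\le B_n:=\Gamma(R)\,\mathcal E_n+\kappa R\big(\bar{\mathcal E}_n^2+5\rho^2e^{-k}\big),\qquad \mathbb E[\|\xi_n\|^2\mid\mathcal G_n]\le\frac{\Sigma^2}N+\frac{\Sigma_{\rm p}^2}m.$$

The first-order error $\mathcal E_n$ is now multiplied only by the tail of the Jacobian. We insert these bounds into the usual inequality for biased gradient steps (Ajalloeian and Stich, 2020).

**Lemma 4.3.** *Under Assumptions 1–4, for $\eta\le1/L$,*
$$\mathbb E[\mathcal L(\phi_{n+1})\mid\mathcal G_n]\ge\mathcal L(\phi_n)+\frac\eta2\|\nabla\mathcal L(\phi_n)\|^2-\frac\eta2B_n^2-\frac{\eta^2L}2\Big(\frac{\Sigma^2}N+\frac{\Sigma_{\rm p}^2}m\Big).$$

**Theorem 4.4.** *Under Assumptions 1–4, for all $R\ge0$, all integers $k,m,N\ge1$ and all $\eta\le1/L$, P-DIVI satisfies*
$$\frac1T\sum_{n<T}\mathbb E\|\nabla\mathcal L(\phi_n)\|^2\le\frac{2\Delta_0}{\eta T}+\eta L\Big(\frac{\Sigma^2}N+\frac{\Sigma_{\rm p}^2}m\Big)+\frac1T\sum_{n<T}\mathbb E\Big[\Big(\Gamma(R)\mathcal E_n+\kappa R\big(\bar{\mathcal E}_n^2+5\rho^2e^{-k}\big)\Big)^2\Big].$$

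At $R=0$ this is a statement about DIVI under Assumptions 1–3. Since $\Gamma(0)^2\le2\sqrt C$, it implies (2), with $3\sqrt{C_h}\asymp\sqrt C\log(2d)$ replaced by $2\sqrt C$.

A positive threshold changes the exponent. For $r\in[4,\infty]$, let $K_r$ be an upper bound on $\sup_\phi\|G_\phi\|_{L^r}$. Assumption 3 allows $K_4^2=2\sqrt C$.

**Corollary 4.5.** *Let $0<\mathcal E\le1$ and $K_r<\infty$. Take $k=\lceil\log(5\rho^2/\mathcal E^2)\rceil$ and $R=K_r(\kappa\mathcal E)^{-2/r}$. Suppose that $T^{-1}\sum_n\mathbb E\mathcal E_n^2\le\mathcal E^2$ and $T^{-1}\sum_n\mathbb E\bar{\mathcal E}_n^4\le\mathcal E^4$. Then, in the setting of Theorem 4.4,*
$$\frac1T\sum_{n<T}\mathbb E\|\nabla\mathcal L(\phi_n)\|^2\le\frac{2\Delta_0}{\eta T}+\eta L\Big(\frac{\Sigma^2}N+\frac{\Sigma_{\rm p}^2}m\Big)+9K_r^2\,\kappa^{2-4/r}\,\mathcal E^{4-4/r}.$$
*In particular, the floor is at most $18\sqrt C\,\kappa\mathcal E^3=\tilde O(\sqrt{Cd}\,\mathcal E^3)$ for $r=4$, and is $\tilde O(K_\infty^2d\,\mathcal E^4)$ for bounded Jacobians.*

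Here $\tilde O$ hides powers of $\log(\rho/\mathcal E)$. We note three consequences.

- **Linear growth.** Suppose that $\epsilon\sim\mathcal N(0,I_{d_\epsilon})$ and $G_\phi(\epsilon)\le K(1+\|\epsilon\|)$, the growth condition used by Yu et al. (2026). We may take $K_r=K(1+\sqrt{d_\epsilon+r})$ for even $r$. Choosing $r\asymp4+\log(1/\mathcal E)$ gives the floor $\tilde O(K^2d_\epsilon d\,\mathcal E^4)$.
- **Cruder probes suffice.** If the probes have accuracy $\bar{\mathcal E}$, then tuning $k$ and $R$ with $\Gamma(R)\le K_4^2/R$ gives the floor $O(\sqrt C\kappa\,\mathcal E\bar{\mathcal E}^2)$. This improves on (2) once $\bar{\mathcal E}\ll\sqrt{\mathcal E/\kappa}$.
- **Cost.** The floor does not depend on $m$. With one probe per iteration and a balanced step size, the optimization term is still $O(T^{-1/2})$. The floor is reached after a number of fits polynomial in $d$, $d_\phi$, $1/\mathcal E$ and $\log\rho$. With $m\ge N\Sigma_{\rm p}^2/\Sigma^2$, the optimization term is no larger than that of (2).

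We next show that these exponents are optimal. A *black-box algorithm* may be randomized, knows the target and the constants in the assumptions, and has two oracles.

- A *generator query* chooses $\epsilon$ and receives the whole function $\phi\mapsto(\mu_\phi(\epsilon),\sigma_\phi(\epsilon))$.
- A *fit request* specifies any rule that maps this function to a pair $(\mu',\sigma')\in\mathbb R^d\times[1,\infty)^d$. It receives the learner's score for the resulting admissible law.

A learner is *$\mathcal E$-accurate* if every answer has $L^2$ error at most $\mathcal E$. DIVI and P-DIVI are both black-box algorithms.

**Theorem 4.6.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $0<\mathcal E\le1$ and $r\in[4,\infty]$. Consider a black-box algorithm that makes at most $Q\ge1$ generator queries and finitely many fit requests, and outputs $\hat\phi$. Each bound below holds for some problem and some $\mathcal E$-accurate learner satisfying Assumptions 1–4 with*
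$$d_\phi=1,\quad L=3,\quad \Delta_0\le1,\quad C=16,\quad K_r=2,\quad M=O(d^2),\quad \rho^2=O\big(dQ^{4/(d-1)}\log(d/\mathcal E)\big).$$

*(a) If the algorithm requests fits only to the laws $q_\phi$, then $\mathbb E\|\nabla\mathcal L(\hat\phi)\|^2\ge c_0\mathcal E^2$.*

*(b) For arbitrary requests,*
$$\mathbb E\|\nabla\mathcal L(\hat\phi)\|^2\ge c_0\Big(\frac{\mathcal E^2}{d+\log(1/\mathcal E)}\Big)^{2-2/r}.$$

For fixed $d$ and $Q$ polynomial in $1/\mathcal E$, part (b) matches Corollary 4.5 up to powers of $\log(1/\mathcal E)$. For large $d$, it holds against $2^d$ queries on problems with $\rho^2=O(d\log(d/\mathcal E))$. Part (a) shows that no sharper analysis of DIVI under these assumptions can give our exponents.

## 5 Related Work

**ELBO gradients for implicit families.** Plug-in entropy gradients based on denoising go back to Huszár (2017) and Lim et al. (2020). The closest result to ours is (2), and we know of no smaller floor in terms of the score error. Moens et al. (2021) analyze a compositional method for finitely supported mixing laws. Multilevel methods (He et al., 2021) remove the bias of nested estimators under moment conditions on importance weights, which we do not assume. Yu et al. (2026) prove convergence for a different objective, the kernel Stein discrepancy.

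**Entropy from denoising.** Estimating entropy by integrating denoising quantities over noise levels is an established idea (Kong et al., 2023; Franzese et al., 2024; Wadayama, 2025). Randomized high-order differences come from zeroth-order optimization (Polyak and Tsybakov, 1990; Bach and Perchet, 2016), where high-order smoothness is assumed. Our probes combine the two ideas. The tilts (4) and Lemma 4.1 supply the required smoothness without assuming it.

**Biased gradients and nuisance estimation.** Shyam and Bullins (2026) show that the bounds of Ajalloeian and Stich (2020) are tight for a generic biased oracle, so a lower floor has to come from a better estimator. Neyman orthogonality also gives fourth-power nuisance errors (Chernozhukov et al., 2018), including for strongly convex stochastic optimization (Yu et al., 2025). Orthogonalizing (1) requires the $d\times d_\phi$ regression function $\mathbb E[\nabla_\phi h_\phi\mid z]$ as a second nuisance, whereas we use only scores in $\mathbb R^d$. Our lower bounds adopt the structure-agnostic viewpoint of Balakrishnan et al. (2023), and the device of hiding random signs in many cells that is used there and by Robins et al. (2009).

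## 6 Conclusion

A score learner of accuracy $\mathcal E$ supports semi-implicit ELBO optimization down to a squared gradient of order $\mathcal E^{4-4/r}$, up to logarithms, and this exponent is optimal for black-box methods. The gain over DIVI requires the learner to be accurate on auxiliary laws, and Theorem 4.6(a) shows that such fits are necessary.

The guarantee has limitations. Corollary 4.5 improves on the plug-in floor only when $\kappa\mathcal E$ is small, and we have not optimized the large constant or the logarithms in $\kappa$. The probe variance grows with $d_\phi$, and the upper and lower bounds differ polynomially in $d$. We have not evaluated the method experimentally.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

Conditioning on $z$ gives $\mathbb E[\hat s^\top c]=\mathbb E[\hat s^\top s_\nu]$. Completing the square proves the claim. ∎

### A.2 Proof of Lemma 4.1

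Write $q=q_\phi$ and $\nu_t=\nu_{w,t,0}$. Expectations are over $(\epsilon,u)$, with $z=h_\phi(u,\epsilon)$. Assumption 4 implies $\rho^2\ge4d$.

**Step 1: the likelihood ratio.** Define
$$S=a^\top u+\sum_ib_i(u_i^2-1),\qquad A(t)=\sum_i\Big[\frac{t^2a_i^2}{2(1-2tb_i)}-\frac12\log(1-2tb_i)-tb_i\Big],$$
and $\ell_t=e^{tS-A(t)}$. For complex $|t|\le1/4$ we have $|2tb_i|\le1/4$, so
$$|A(t)|\le\tfrac43|t|^2\big(\tfrac12\|a\|^2+\|b\|^2\big)\le|t|^2/3.$$
For real $t$ in this range, a Gaussian integral gives $\mathbb E_ue^{tS}=e^{A(t)}$. Reweighting by $\ell_t$ makes the $u_i$ independent Gaussians with means $ta_i/(1-2tb_i)$ and variances $1/(1-2tb_i)$. Comparing with (4), the density of $\nu_t$ is $q\,r_t$, where $r_t(z)=\mathbb E[\ell_t\mid z]$.

Let $V=\exp((|S|+1)/(12k))$. For complex $|t|\le1/(12k)$,
$$|\ell_t-1|\le V-1,\qquad \mathbb EV^{3k}\le e^{1/4}\,\mathbb E\big[e^{S/4}+e^{-S/4}\big]\le2e^{1/4+1/48}\le3.\tag{7}$$

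**Step 2: the size of $\log q$.** Since $\sigma_\phi\ge2$, we have $q\le1$. Let $g(z)=2^{-d}e^{-\|z\|_1}$, a probability density. Markov's inequality gives $\mathbb P(\log(g/q)>x)\le e^{-x}$, so $\|\log_+(g/q)\|_{L^2(q)}\le\sqrt2$. From $0\le-\log q\le-\log g+\log_+(g/q)$ we obtain
$$\|\log q\|_{L^2(q)}\le d\log2+\sqrt d\,\rho+\sqrt2\le1.1\rho^2.\tag{8}$$

**Step 3: a holomorphic approximation.** Let $\Phi(x)=x\log x-x+1$. For $x\ge0$ we have $0\le\Phi(x)\le(x-1)^2$. Its power series at $1$ shows that $|\Phi(x)|\le|x-1|^2$ for complex $|x-1|\le1/2$. For real $t$, since $\mathbb Er_t=1$,
$$H(\nu_t)=-\mathbb E[\ell_t\log q(z)]-\mathbb E\,\Phi(r_t(z)).$$
Put $\bar V(z)=\mathbb E[V\mid z]$ and $\Omega=\{\bar V\le3/2\}$, and define
$$f(t)=-\mathbb E[\ell_t\log q(z)]-\mathbb E[\mathbf 1_\Omega\,\Phi(r_t(z))].$$
By (7), $|r_t-1|\le\bar V-1$, which is at most $1/2$ on $\Omega$. Both integrands are therefore holomorphic on $|t|<1/(12k)$. They are dominated by $V|\log q|$ and $1/4$ respectively. Hence $f$ is holomorphic on this disc and may be differentiated under the expectation. By (7) and (8),
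$$|f|\le1.1\sqrt3\,\rho^2+\tfrac14\le2\rho^2.$$
For real $t$ in the disc, (7) and Jensen's inequality give
$$|H(\nu_t)-f(t)|\le\mathbb E\big[\bar V^2\mathbf 1\{\bar V>3/2\}\big]\le3\,(2/3)^{3k-2}\le7\cdot3^{-k}.$$
Let $P$ be the Taylor polynomial of $f$ at zero of degree $k$. For $|t|\le1/(36k)$, Cauchy's estimates give $|f(t)-P(t)|\le2\rho^2\sum_{l>k}3^{-l}=\rho^23^{-k}$. Thus, for real $t$ in this range,
$$|H(\nu_t)-P(t)|\le3\rho^23^{-k}.\tag{9}$$

**Step 4: the slope.** Since $r_0=1$, $\Phi'(1)=0$ and $A'(0)=0$, we have $P'(0)=-\mathbb E[S\log q(z)]$. By (8) and $I(q)\le d$, for almost every $\epsilon$ the smooth function $u\mapsto\log q(h_\phi(u,\epsilon))$ and its gradient are square integrable. Gaussian integration by parts then gives
$$P'(0)=-\mathbb E\big[(a+b\odot u)^\top(\sigma_\phi\odot s_\phi(z))\big]=-\Lambda^{-1}\mathbb E\big[\chi\,s_\phi(z)^\top\nabla_\phi h_\phi w\big].$$

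**Step 5: from entropy to Fisher information.** We use de Bruijn's identity (Stam, 1959; Barron, 1986) in its Ornstein–Uhlenbeck form. Suppose that $X$ has finite second moment and finite entropy, and $X_\tau=e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,u'$ with $u'\sim\mathcal N(0,I_d)$ independent of $X$. Then
$$H(X_k)-H(X)=\int_0^k(I(X_\tau)-d)\,d\tau.$$
For $|t|\le1/36$ we have $|ta_i/(1-2tb_i)|\le1/70$ and $1/(1-2tb_i)\le36/35$. Hence $\nu_t$ has second moment at most $2\rho^2$, and the identity yields
$$F_w(t)=H(\nu_t)-H(\nu_{w,t,k})-kd.$$
Let $\gamma=\mathcal N(0,I_d)$. Every component of $\nu_{w,t,k}$ has variances at least one, so $H(\nu_{w,t,k})\ge H(\gamma)$. Bounding entropy by the cross-entropy with $\gamma$ gives $H(\nu_{w,t,k})\le H(\gamma)+\rho^2e^{-2k}$. Together with (9), this proves the lemma for $P_w=P-H(\gamma)-kd$. ∎

### A.3 Proof of Proposition 4.2

Condition on $\mathcal G_n$, and abbreviate $G=G_{\phi_n}$, $s=s_{\phi_n}$ and $\nabla h=\nabla_\phi h_{\phi_n}$. Set $v=-\mathbb E[\mathbf 1\{G\le R\}\nabla h^\top s]$. By (1) and (6),
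$$\beta_n=\mathbb E\big[\mathbf 1\{G>R\}\nabla h^\top(s-s_{\psi_n})\big]+(\mathbb E\zeta-v).\tag{10}$$

**The plug-in term.** For a fixed unit vector $x$,
$$\mathbb E_u\|\nabla h\,x\|^2=\|\nabla_\phi\mu_\phi x\|^2+\|\nabla_\phi\sigma_\phi x\|^2\le G^2.$$
Taking the inner product with $x$ and applying Cauchy–Schwarz bounds the first term of (10) by $\Gamma(R)\mathcal E_n$. If $R=0$, the second term vanishes. Assume now that $R>0$.

**The difference formula.** The interpolation formula of Riesz (1914) states that every trigonometric polynomial $U$ of degree at most $k$ satisfies
$$U'(0)=k\sum_{j=1}^{2k}(-1)^{j+1}\pi_jU(\theta_j).$$
Taking $U(\theta)=\sin k\theta$ shows that $\sum_j\pi_j=1$. Taking $U(\theta)=P_w(\sin\theta/(36k))$ gives
$$P_w'(0)=36k^2\sum_j(-1)^{j+1}\pi_jP_w(t_j).$$
Since $\kappa R=36k^3\Lambda$, Proposition 3.1 gives
$$\mathbb E[\zeta\mid w]=\Big(36k^2\Lambda\sum_j(-1)^{j+1}\pi_jF_w(t_j)+\kappa R\,\mathbb E\big[(-1)^{j+1}\tilde{\mathcal E}^2\mid w\big]\Big)w.$$
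By Lemma 4.1, the first term in parentheses is within $4\kappa R\rho^2e^{-k}$ of $\Lambda P_w'(0)$. Every scalar random variable $X$ satisfies $\|\mathbb E[Xw]\|\le(\mathbb EX^2)^{1/2}$, because $\mathbb E(x^\top w)^2=1$ for unit $x$. Therefore
$$\big\|\mathbb E\zeta+\mathbb E[\chi\,ww^\top\nabla h^\top s]\big\|\le\kappa R\big(\bar{\mathcal E}_n^2+4\rho^2e^{-k}\big).\tag{11}$$

**The truncation of $W$.** Since $\mathbb Eww^\top=I$, we have $v=-\mathbb E[\mathbf 1\{G\le R\}ww^\top\nabla h^\top s]$. It remains to bound the contribution of the event $\mathcal A=\{G\le R,\ W>\Lambda\}$.

Fix $\epsilon$ with $G\le R$. Then $X=W^2/R^2$ is a quadratic form in $w$, with eigenvalues $\lambda_i\in[0,1]$ and $\sum_i\lambda_i\le d$. Using $(1-y)^{-1/2}\le2^y$ on $[0,1/2]$,
$$\mathbb E_we^{X/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le2^{d/2}.$$
Also $X\mathbf 1\{X>x_0\}\le3e^{X/4-x_0/8}$. With $x_0=16(d+k)$, this gives $\mathbb E[\mathbf 1_{\mathcal A}W^2]\le3R^22^{d/2}e^{-2(d+k)}$. Since $\mathbb E_u\|\nabla h\,w\|^2=W^2$, every unit vector $x$ satisfies
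$$\big|\mathbb E[\mathbf 1_{\mathcal A}(x^\top w)\,s^\top\nabla h\,w]\big|^2\le\mathbb E\big[(x^\top w)^2\|s\|^2\big]\,\mathbb E[\mathbf 1_{\mathcal A}W^2]\le3d\,2^{d/2}e^{-2d}R^2e^{-2k}\le R^2e^{-2k}.$$
Adding $Re^{-k}\le\kappa R\rho^2e^{-k}$ to (11) proves the bias bound.

**The variance.** By Cauchy–Schwarz, (3) and Assumption 2, each pathwise summand in (6) has second moment at most $\sqrt{C_h}\sqrt{16M}=\Sigma^2$. For a probe, condition on everything except its final sample. Since $\mathbb E\|c\|^4\le d(d+2)$,
$$\mathbb E\big(\|\hat s\|^2-2\hat s^\top c\big)^2\le2M+8(d+1)\sqrt M.$$
As $\mathbb E\|w\|^2=d_\phi$, we get $\mathbb E\|\zeta\|^2\le\Sigma_{\rm p}^2$. The $N+m$ summands are independent given $\mathcal G_n$, so their variances add. ∎

### A.4 Proof of Lemma 4.3

Let $g=\nabla\mathcal L(\phi_n)$. Smoothness and $\eta L\le1$ give
$$\mathbb E[\mathcal L(\phi_{n+1})\mid\mathcal G_n]-\mathcal L(\phi_n)\ge\eta\,g^\top(g+\beta_n)-\frac\eta2\|g+\beta_n\|^2-\frac{\eta^2L}2\mathbb E[\|\xi_n\|^2\mid\mathcal G_n].$$
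The first two terms on the right sum to $\frac\eta2(\|g\|^2-\|\beta_n\|^2)$. Proposition 4.2 finishes the proof. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

Take expectations in Lemma 4.3, sum over $n<T$, and divide by $\eta T/2$. This proves the theorem.

For the corollary, Markov's inequality gives $\Gamma(R)^2\le K_r^rR^{2-r}$ when $r<\infty$. Hence $\Gamma(R)\le K_r(\kappa\mathcal E)^{1-2/r}$. When $r=\infty$, we have $\Gamma(R)=0$. The choice of $k$ gives $5\rho^2e^{-k}\le\mathcal E^2$. By Minkowski's inequality,
$$\Big(\frac1T\sum_{n<T}\mathbb EB_n^2\Big)^{1/2}\le\Gamma(R)\mathcal E+2\kappa R\mathcal E^2\le3K_r\mathcal E(\kappa\mathcal E)^{1-2/r}.$$
Squaring proves the claim. ∎

### A.6 Proof of Theorem 4.6

Both parts use one construction. Its parameters are an amplitude $\delta\le1/100$ and a probability $\lambda$ with $1/\lambda\in\mathbb N$, both fixed in Step 5. Set
$$\omega=\lambda^{-1/r}/\delta,\qquad n_c=6Q^2,\qquad D^2=16\log\big(10^8d/(\lambda\mathcal E^2)\big).$$

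**Step 1: the instances.** Choose distinct points $y_0,\dots,y_{n_c}\in D\mathbb Z^{d-1}$ with coordinates in $[0,D(n_c+1)^{1/(d-1)}]$.

Define a law $\mathsf P_0$ on pairs $(i,\vartheta)$. The cell $i$ is $0$ with probability $1-\lambda$, and is otherwise uniform on $\{1,\dots,n_c\}$. The angle $\vartheta$ is independent of $i$ and uniform on the six multiples of $\pi/3$ modulo $2\pi$.

Given a phase $\alpha\in\{0,\pi/3,2\pi/3\}$ and signs $e_1,\dots,e_{n_c}\in\{\pm1\}$, put $e_0=0$ and
$$\mathsf P=(1+f)\mathsf P_0,\qquad f(i,\vartheta)=\tfrac12e_i\cos(\vartheta-\alpha).$$
The law of $i$ is the same under $\mathsf P$ and $\mathsf P_0$. All probabilities under $\mathsf P$ are multiples of $1/N_0$, where $N_0=24n_c/\lambda$.

Let $\epsilon$ be uniform on $[0,1)$. Split this interval into $N_0$ equal pieces, and label them by pairs $(i,\vartheta)$ with frequencies given by $\mathsf P$. Define
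$$v=\delta\,\mathbf 1\{i\ne0\}\cos(\vartheta+\omega\phi),\qquad \mu_\phi(\epsilon)=2(v,y_i),\qquad \sigma_\phi\equiv2.$$
Thus $z=2(x,y)$, where $x=v+u_1$ and $y=y_i+(u_2,\dots,u_d)$. The target is a centered isotropic Gaussian, the same for all instances, and wide enough that $\mathbb E\|\nabla_z\log p\|^4\le1$.

Dots denote derivatives in $\phi$, and $\varphi=\alpha+\omega\phi$. Harmonics of orders $1,2,3$ average to zero over the six angles. Hence, for $i\neq0$,
$$\mathbb E[v\mid i]=\frac{e_i\delta}4\cos\varphi,\quad \mathbb E[\dot v\mid i]=-\frac{e_i\delta\omega}4\sin\varphi,\quad \mathbb E[v^2\mid i]=\frac{\delta^2}2,\quad \mathbb E[v\dot v\mid i]=0.\tag{12}$$
In particular, $\mathbb E\|z\|^2$ does not depend on $\phi$. So $\mathcal L(\phi)=H(\tilde q)+\text{const}$, where $\tilde q$ is the density of $(x,y)$.

Let $\hat y$ be the point of $D\mathbb Z^{d-1}$ nearest to $y$. Each coordinate of $\hat y-y_i$ has absolute value at most $2|u_l|\mathbf 1\{|u_l|\ge D/2\}$. Cauchy–Schwarz and the Gaussian tail bound give
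$$\mathbb P(\hat y\ne y_i)\le\mathbb E\|\hat y-y_i\|^2\le10d\,e^{-D^2/16}=10^{-7}\lambda\mathcal E^2.\tag{13}$$

**Step 2: the assumptions.** We have $G_\phi=2|\dot v|\le2\lambda^{-1/r}\mathbf 1\{i\ne0\}$. This allows $K_r=2$ and $C=16$.

The mixture $\tilde q$ is finite, so we may differentiate under the integral:
$$\mathcal L'=-\mathbb E[\dot v\,\partial_x\log\tilde q],\qquad \mathcal L''=-\mathbb E(\partial_\phi\log\tilde q)^2-\mathbb E[\dot v^2\,\partial_x^2\log\tilde q]-\mathbb E[\ddot v\,\partial_x\log\tilde q].$$
Here
$$\partial_\phi\log\tilde q=\mathbb E[\dot vu_1\mid z],\qquad \partial_x\log\tilde q=\mathbb E[v\mid z]-x,\qquad \partial_x^2\log\tilde q=\operatorname{Var}(v\mid z)-1\in[-1,0].$$
Since $\ddot v=-\omega^2v$, we have $\mathbb E[\ddot v\,\partial_x\log\tilde q]=\omega^2\mathbb E\operatorname{Var}(v\mid z)$. Each term of $\mathcal L''$ is therefore at most $\lambda\delta^2\omega^2=\lambda^{1-2/r}\le1$ in absolute value. Thus $L=3$ is valid.

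The law of $y$ does not depend on $\phi$, and $H(u_1)\le H(x\mid y)\le H(u_1)+\delta^2/2$. Hence $\Delta_0\le1$. Finally, $\rho^2=O(dD^2Q^{4/(d-1)})$, and the choices in Step 5 give $D^2=O(\log(d/\mathcal E))$.

**Step 3: the gradient.** We claim that, for every instance and every $\phi$,
$$\Big|\mathcal L'(\phi)-\frac{\lambda\delta^2\omega}{32}\sin2\varphi\Big|\le\frac{\lambda\delta^2\omega}{500}.\tag{14}$$
By Step 2, $\mathcal L'=\mathbb E[\dot v(v-\mathbb E[v\mid z])]$. Let $\bar v_i(x)=\mathbb E[v\mid x,i]$. Given $i$, the vector $y$ is independent of $(x,v)$. So $\mathbb E[v\mid z]$ is the $L^2$ projection of $\bar v_i(x)$ onto functions of $z$.

Compare this projection with $\bar v_{\hat\imath}(x)$, where $\hat\imath$ is the cell with center $\hat y$, or $0$ if there is none. By (13),
$$\|\bar v_i(x)-\mathbb E[v\mid z]\|_{L^2}\le2\delta\sqrt{10^{-7}\lambda}.$$
Also $\|\dot v\|_{L^2}\le\delta\omega\sqrt\lambda$. Hence $\mathcal L'$ is within $\lambda\delta^2\omega/1000$ of $\mathbb E[\dot v(v-\bar v_i(x))]$.

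Cell $0$ contributes nothing to this expectation. Condition on a cell $i\ne0$. Its contribution is
$$\operatorname{Cov}(v,\dot v)-\operatorname{Cov}\big(\mathbb E[v\mid x],\mathbb E[\dot v\mid x]\big).$$
By (12), the first covariance equals $\delta^2\omega\sin(2\varphi)/32$. For the second, let $U$ be any function of $\vartheta$. Cauchy–Schwarz gives
$$\operatorname{Var}(\mathbb E[U\mid x])\le\operatorname{Var}(U)\;\mathbb E_\vartheta\,\chi^2\big(\mathrm{Law}(x\mid\vartheta)\,\|\,\mathrm{Law}(x)\big).$$
The $\chi^2$ divergence is convex in its second argument, and $\chi^2(\mathcal N(v,1)\|\mathcal N(v',1))=e^{(v-v')^2}-1$. So the last factor is at most $e^{4\delta^2}-1\le1/2000$. The second covariance is therefore at most $\delta^2\omega/2000$ in absolute value. This proves (14).

**Step 4: the phase is hidden.** Suppose that the learner's answers to the algorithm's requests do not depend on the instance. Draw $\alpha$ and the signs uniformly, and arrange the labels in a uniformly random order. Condition on $\alpha$.

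However the algorithm chooses its queries, each new piece of $[0,1)$ yields a draw without replacement from the $N_0$ labels. Except with probability $Q^2/(2N_0)$, these draws can be coupled with independent draws from $\mathsf P$. Among $Q$ independent draws, a nonzero cell repeats with probability at most $Q^2/(2n_c)$. If none repeats, averaging over the signs makes the angles independent and uniform.

Thus, except with probability at most $1/6$, the run can be coupled with one in which new pieces receive independent labels from $\mathsf P_0$. The output of the latter run is independent of $\alpha$.

For any fixed $\phi$, the three values of $\sin^2(2\alpha+2\omega\phi)$ sum to $3/2$, so at least one of them is at least $1/2$. With probability at least $1/3-1/6$, the true output therefore satisfies $|\sin2\varphi|\ge1/\sqrt2$. By (14), on this event $|\mathcal L'(\hat\phi)|\ge\lambda\delta^2\omega/50$. Hence some instance has
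$$\mathbb E|\mathcal L'(\hat\phi)|^2\ge\frac{\delta^2\lambda^{2-2/r}}{15000}.\tag{15}$$

**Step 5: the learners.** It remains to give accurate answers that do not depend on the instance.

*Part (a).* Take $\lambda=1$ and $\delta=\mathcal E/100$. For every request of the form $q_\phi$, return the score of the law obtained by setting $v\equiv0$. This answer does not depend on the instance. Other requests, which the algorithm never makes, are answered exactly.

In the coordinates $(x,y)$, the true score minus the answer is
$$\big(\mathbb E[v\mid z],\ \mathbb E[y_i\mid z]-\mathbb E[y_i\mid y]\big).$$
Its mean square is at most
$$\delta^2+\mathbb E\|y_i-\mathbb E[y_i\mid y]\|^2\le\delta^2+\mathbb E\|y_i-\hat y\|^2\le\mathcal E^2.$$
Passing to $z$ halves the error. The answer is $-\frac12(x,\mathbb E[(u_2,\dots,u_d)\mid y])$, whose fourth moment is $O(d^2)$. Now (15) proves (a).

*Part (b).* Take $\delta=1/100$ and $1/\lambda=\lceil8X/\mathcal E^2\rceil$, where $X=d+\log(1/\mathcal E)\ge2$. The generator's output is a function of $(i,\vartheta)$ that is common to all instances. Each request can therefore be applied under $\mathsf P_0$. The learner returns the exact score $s_0=\mathbb E_0[c\mid z]$ of the resulting law, where $z$ and $c$ now refer to the request.

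Since $1+f\le3/2$, the fourth moment of $s_0$ under $\mathsf P$ is at most $\frac32d(d+2)$. By Bayes' rule, the true score $s$ under $\mathsf P$ satisfies
$$s-s_0=\frac{\operatorname{Cov}_0(f,c\mid z)}{1+\mathbb E_0[f\mid z]}.$$
Let $\varpi(z)=\mathsf P_0(i\ne0\mid z)$, so that $0\le\varpi\le1$ and $\mathbb E_0\varpi=\lambda$. Using $|f|\le\frac12\mathbf 1\{i\ne0\}$ and $\|c\|\le\|u\|$,
$$\mathbb E_{\mathsf P}\|s-s_0\|^2\le2\,\mathbb E_0\Big[\mathbb E_0[f^2\mid z]\,\mathbb E_0[\|c\|^2\mid z]\Big]\le\tfrac12\mathbb E_0\big[\varpi(z)\|u\|^2\big].$$
Apply Jensen's inequality under the probability measure with density $\varpi/\lambda$. Since $\mathbb Ee^{\|u\|^2/4}=2^{d/2}$,
$$\mathbb E_0\big[\varpi\|u\|^2\big]\le4\lambda\log\big(2^{d/2}/\lambda\big).$$
Finally, $1/\lambda\le9X/\mathcal E^2$ and $2\log(9X)\le3X$. Therefore
$$\mathbb E_{\mathsf P}\|s-s_0\|^2\le\lambda\big(d+2\log(1/\lambda)\big)\le7\lambda X\le\mathcal E^2.$$
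The learner is thus $\mathcal E$-accurate, and (15) with $\lambda\ge\mathcal E^2/(9X)$ proves (b). ∎
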